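# Near-Optimal Voting for Image Segmentation with Prescribed Betti Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pixel-wise vote can destroy a topology on which all the voters agree. Selecting the most central mask preserves it, but can lose a factor close to 2 in total Jaccard distance. We show how to avoid this loss for two-dimensional binary images, with 6-adjacency and background padding. For any fixed numbers of components and holes and any fixed ε > 0, a deterministic polynomial-time rule returns a mask with these numbers that is within a factor 1 + ε of the best such mask. The same holds for the ℓ¹ distance to a soft mask, and hence for repairing the topology of one mask with the fewest pixel changes. By contrast, if a rule must respect every unanimous pixel and the number of voters is unbounded, any constant factor below 2 is NP-hard to achieve, even when all the masks are discs.

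## 1. Introduction

Several segmentations of one image are often merged by a vote, in the hope that their errors will cancel. The object also has a shape that the vote should respect: an organ may be known to be in one piece, or to have exactly one hole. These aims conflict. If three annotators each draw the same ring with one gap, in three different places, then none of their masks has a hole, but the majority mask does.

Nguyen and Le [1] address this conflict with *topological voting*. Its simplest version, also called "Best of K" [2], selects the input with the least total Jaccard distance to the others. It keeps the shape of a voter, together with all that voter's errors. Their local and hybrid versions combine several voters, but no longer guarantee the shape. They ask for a theory beyond scalar votes. We study the question behind their methods: can a vote guarantee the topology and still combine the voters almost optimally?

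When all the voters have the desired topology, selection is within a factor 2 − 2/n of the best mask with that topology. We know of no better earlier guarantee. Without a topological constraint, the Jaccard median has an approximation scheme [3], and related objectives have been optimized heuristically for segmentation [4]. Many methods impose or repair topology [5–8], and some formulations are NP-hard [5]. To our knowledge, these methods have no approximation ratio for the number of changed pixels.

We obtain the factor 1 + ε for any fixed numbers of components and holes, with no assumption on the voters. The proof builds on planar Steiner network algorithms [9–11], on the idea of patching [12], and on layering [13,14]. The new difficulty is that the foreground and the background must be connected simultaneously. They compete for the same pixels, and a bridge for one is a cut for the other.

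We also prove that selection is essentially optimal, unless P = NP, among efficient rules that respect unanimous pixels. Extending a partial planar colouring to two connected colour classes is known to be hard [15]. In a vote, however, feasible solutions are supplied as input, and they determine which pixels are free.

Section 2 states the results. Sections 3 and 4 construct the method, and Section 5 proves its guarantees. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. The Constrained Voting Method

### 2.1. Masks, Betti Numbers and Jaccard Distance

The image is a rectangle Ω ⊂ ℤ², padded on all sides with background. A *mask* is a finite set X ⊂ ℤ². Input masks lie in Ω, while the output and its competitors may use the padding.

Two pixels are adjacent if they differ by ±(1,0), ±(0,1) or ±(1,1). This 6-adjacency triangulates the plane and treats the two colours alike. Distances are graph distances, and B(A,r) is the set of pixels within distance r of A.

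A *region* is a component of X or of its complement. Let β₀(X) count the foreground regions and β₁(X) the bounded background regions, or holes. Write β = (β₀,β₁), and let ρ = β₀ + β₁ + 1 be the number of regions. Pairs are compared coordinatewise. A *disc* is a mask with β = (1,0). The boundary ∂X consists of the pixels, of either colour, that have a neighbour of the other colour.

We use the following standard facts.

- **(T1)** β₀ − β₁ is the number of pixels of X, minus its edges, plus its triangles. Flipping one pixel changes ρ by a bounded amount. Flipping an induced path disjoint from ∂X creates one region and splits none.
- **(T2)** The regions form a tree under adjacency. The edges between two adjacent regions form one cyclic sequence, called a *contour*, in which consecutive edges share a triangle. In particular, if a finite set and its complement are connected, the outside neighbours of the set form a connected set.

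The Jaccard score is J(X,A) = |X∩A|/|X∪A|, and d = 1 − J is a metric. Given masks A₁,…,Aₙ, put

$$\Phi(X)=\frac1n\sum_{i=1}^n d(X,A_i).$$

### 2.2. Winner-Takes-All Voting

The simplest rule of [1] returns an input that minimizes Φ. Summing d(Aᵢ,Aⱼ) ≤ d(Aᵢ,X) + d(X,Aⱼ) over i ≠ j gives

$$\min_i\Phi(A_i)\le(2-2/n)\,\Phi(X)\qquad\text{for every }X. \tag{1}$$

### 2.3. Voting with Prescribed Betti Numbers

Throughout, b = (b₀,b₁) is fixed, with b₀ ≥ 1.

**Theorem 1.** *For every fixed ε > 0, a deterministic algorithm, polynomial in n and |Ω|, takes arbitrary masks A₁,…,Aₙ ⊂ Ω and returns a mask X with*

$$\beta(X)=b,\qquad \Phi(X)\le(1+\varepsilon)\min_{\beta(Y)=b}\Phi(Y).$$

**Theorem 2.** *The same guarantee holds, in polynomial time, for the cost $c(X)=\sum_p|1_X(p)-v(p)|$, where v is a given soft mask with rational values in [0,1] that vanishes outside Ω.*

For binary v, Theorem 2 concerns the fewest pixel changes that give a mask the Betti numbers b.

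**Corollary 1.** *Suppose that the voters and the true mask A are independent samples from one distribution on nonempty subsets of Ω. Whatever the size of the image, the output of Theorem 1 satisfies*

$$\mathbb E\,d(X,A)\le(1+\varepsilon)\min_{\beta(Y)=b}\mathbb E\,d(Y,A)+n^{-1/2}.$$

A mask X *respects unanimity* if ⋂Aᵢ ⊂ X ⊂ ⋃Aᵢ. Majority voting and global or local selection always produce such masks.

**Theorem 3.** *Let δ > 0. Given discs A₁,…,Aₙ, with n part of the input, it is NP-hard to find a disc that respects unanimity and is within a factor 2 − δ of the minimum of Φ over such discs.*

The method behind Theorems 1 and 2 has four steps.

(i) Find a rough solution with boundedly many regions.

(ii) Compute a small set of candidate routes for long bridges and cuts.

(iii) Optimize by dynamic programming, allowing some pixels to carry both colours.

(iv) Resolve these pixels at small cost.

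## 3. Repairing a Mask

All constructions in this section and the next take polynomial time.

### 3.1. Wildcard Pixels

Let N be a finite set of pixels, called *wildcards*. The *classes modulo N* are the components of X ∪ N (foreground) and of Xᶜ ∪ N (background). Let $\beta^N(X)$ be the pair of their numbers, with 1 subtracted from the second. It does not depend on the colours on N. Moreover,

$$\beta^{N'}(X)\le\beta^N(X)\quad\text{if }N\subset N'\text{ and every component of }N'\text{ meets }N\cup\partial X, \tag{2}$$

because every new class then contains an old one. Adding an arbitrary wildcard creates at most one class.

**Lemma 1.** *Given X and N, one can compute a mask X′ that equals X outside B(N,14) and satisfies $\beta(X')\le\beta^N(X)$.*

*Proof.* We first define an operation at a pixel p. Let Rⱼ be the hexagonal ring at distance j from p. Make B(p,1) foreground and R₂ background. Each u ∈ R₃ has a neighbour u′ ∈ R₂ all of whose neighbours in R₃ are equal or adjacent to u: take a corner of R₂ if u is a corner, and the middle of a side otherwise. While some foreground u ∈ R₃ lies outside the region of p, flip u′.

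Before such a flip, the foreground neighbours of u′ form two arcs in different regions. So β₀ and the Euler characteristic both drop by one, and no background region is split. There are at most nine flips, since |R₃| = 18, whereas |R₂| = 12. At the end, B(p,2) therefore contains both colours, and B(p,3) meets exactly one region of each colour. In particular, pixels outside B(p,2) that shared a region still do.

Now take the union of the squares [6i,6i+6] × [6j,6j+6] that meet N. Its components are at mutual distance at least 6. For each component K, apply the operation along a walk that visits all of K.

If p′ follows p on the walk, then B(p,2) ⊂ B(p′,3). By induction, the union of the balls of radius 3 visited so far meets exactly one region of each colour. Thus B(K,3) ends with this property, and operations on other components preserve it. If V is the union of the sets B(K,2), then (2) gives

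$$\beta(X')=\beta^V(X')=\beta^V(X)\le\beta^N(X).\qquad\square$$

Wildcards near the boundary are much cheaper to resolve.

**Lemma 2.** *Let P ⊂ N, and suppose that every pixel of N∖P is within distance r ≥ 1 of ∂X. Let κ be the number of classes modulo P. One can compute X′ with $\beta(X')\le\beta^N(X)$ by O(|P| + rκ) flips, all within distance O(r) of N.*

*Proof.* A *link* is a path of at most 2r + 2 pixels that starts in ∂X ∩ B(N,r). Starting from P, add links to the wildcard set as long as one reduces the number of classes. The resulting set P′ has O(|P| + rκ) pixels, and no further link merges two classes.

For v ∈ N, let x(v) = v if v ∈ P, and otherwise let x(v) be a nearest pixel of ∂X. Exactly one foreground class modulo P′ meets B(x(v),1). Call it f(v).

Adjacent v,v′ ∈ N have f(v) = f(v′), since either both lie in P or a link joins x(v) and x(v′). Also, if y ∈ X is equal or adjacent to v, then y ∈ f(v). This is immediate when x(v) = v. Otherwise v ∉ ∂X, so v and a shortest path from v to x(v) lie in X.

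We thus have a map from the foreground classes modulo N to those modulo P′. It is onto, since each of the latter meets X ∪ P. The same holds for the background. Hence $\beta^{P'}(X)\le\beta^N(X)$, and Lemma 1 applies to P′. □

### 3.2. A Rough Solution

The next proof uses threshold rounding, as in [16].

**Lemma 3.** *Suppose that a given mask M is within k ≥ 1 flips of some mask $X^*$ with $\beta(X^*)=b$. One can compute a mask S with ρ(S) ≤ 2(b₀+b₁) + 1 and |S△M| = O(k).*

*Proof.* After translating remote components of $X^*$, we may work in a box of polynomial size. Put $D=X^*\triangle M$, and note that ρ(M) = O(k). Guess at most b₀ + b₁ *roots*, one in each component of $\partial X^*$. Give length 0 to edges with both ends in ∂M, and length 1 to the others.

For regions R,R′ of M with opposite colours, let K(R,R′) be the set of pixels on the contours along their path in the region tree. Consider the linear program with nonnegative variables $x_R,y_e$ that minimizes $\sum|R|x_R+\sum\ell(e)y_e$. For each such pair, the capacities y must support a flow of value $1-x_R-x_{R'}$ from K(R,R′) to the roots. The unbounded region has x = 0.

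Its value is O(k). To see this, set $x_R=1$ exactly when R ⊂ D, and set y = 1 on the edges within H = ∂M ∪ B(D,1). Since $\partial X^*\subset H$, the mask $X^*$ is constant on each rootless component of H. A region of M that meets this component and has the other colour must lie wholly in the component, and in D.

Suppose that no contour of K(R,R′) is joined to a root in H. Then $X^*$ has the same colour on consecutive contours, since otherwise the region between them would put both in one component. One of R,R′ has the other colour, so it lies in D. This proves feasibility.

Solve the program, and let E be the union of the regions with x ≥ 1/3. Then |E| = O(k). Recolour each component of E whose outside neighbours all have one colour with that colour. Call the result X.

Give length 0 also to the edges meeting E. Consider the pairs R,R′ outside E whose intermediate regions all lie in E. Each corresponding K(R,R′) is connected at length 0 and sends flow at least 1/3 to the roots. The cut relaxation for Steiner trees can be rounded within a factor 2 [17]. Applied to 3y, with the roots identified, this gives a subgraph of length O(k) joining all these sets to roots.

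Take the union of this subgraph with ∂M ∪ B(E,1), and let N consist of the components that contain a root. Then ∂X ⊂ N. Indeed, an edge with two colours in X either lies on a contour between regions outside E, or touches a component of E whose neighbours have both colours. So $\beta^N(X)\le(b_0+b_1,b_0+b_1)$. Both |N∖∂X| and ρ(X) are O(k). Apply Lemma 2 with P = N∖∂X and r = 1. □

## 4. Improving a Mask

The data in this section are:

- a mask S with a bounded number of regions;
- an integer k and a set W of at most k pixels;
- weights w(p) ∈ [1/2,1] for p ∉ W, equal to 1 outside Ω;
- a fixed number of functions gᵢ : W → [−1,1].

The integer k, and the size of a box containing Ω, S and W, are polynomially bounded. We extend functions to sets by summation and write ‖X‖ = w((X△S)∖W).

**Proposition 1.** *For fixed ε > 0, one can compute in polynomial time a list of masks with Betti numbers b and the following property. For every $X^*$ with $\beta(X^*)=b$ and $|X^*\triangle S|\le k$, some listed X satisfies*

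$$\|X\|\le\|X^*\|+\varepsilon k,\qquad |g_i(X\cap W)-g_i(X^*\cap W)|\le\varepsilon k\quad\text{for all }i.$$

Constants in O(·) may depend on b and ρ(S), and those in $O_\varepsilon(\cdot)$ also on ε. It suffices to obtain errors O(εk) for small ε.

For bounded k we enumerate all candidates, translating remote components into a bounded margin. So assume that k exceeds any required constant depending on ε. Add to W both ends of one edge of each contour of S, which changes all quantities by O(1).

Write X′ ≼ X if ‖X′‖ ≤ ‖X‖ + O(εk) and |(X′△X)∩W| = O(εk). To *restore* a pixel is to give it its colour in S.

### 4.1. Connections Along the Boundary Are Almost Free

For r ≥ 2, define the *free zone* $F_r=B(\partial S,r)\setminus B(W,2r^2)$.

**Lemma 4.** *Suppose that $P\subset N\subset P\cup F_r\cup\partial X$. One can compute X′ with $\beta(X')\le\beta^N(X)$ by restoring some pixels outside W and then making*

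$$O\big(r(|P|+\rho(X))+\|X\|/r\big)$$

*flips. All changes lie within distance O(r²) of N.*

*Proof.* Suppose that some $v\in N\cap F_r$ is farther than 2r from the current ∂X. Then X is constant on B(v,r+1), while S is not. Choose a pixel u in this ball where they differ.

Follow a shortest path from u to W inside the region of S containing u. Stop just before the first pixel of ∂X, or after r² pixels, whichever comes first. The resulting induced path γ has at least r pixels, avoids W, and lies in X△S.

Add γ and a shortest path from v to u to N, and restore γ. If we stopped before z ∈ ∂X, add z to both N and P. By (2), $\beta^N(X)$ does not increase. The boundary only grows, and v and all the new wildcards are now within distance r + 1 of it. Repeat until no such v remains.

Each path lowers ‖X‖ by at least half its number of pixels. So, in terms of the initial X, there are at most 2‖X‖/r paths, and at most 2‖X‖/r² of them have r² pixels. By (T1), each path creates one region and splits none. If it stopped before z, the wildcard z joins this region to an older one.

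The final number of classes modulo P is therefore at most the initial value of ρ(X) + |P| + 2‖X‖/r². Apply Lemma 2 with radius 2r. □

### 4.2. Candidate Routes for Long Connections

We use two known polynomial-time constructions for graphs with nonnegative edge lengths ℓ.

**Clustering** ([10]; in this form, [18]). Given vertex potentials φ ≥ 0, one can compute a forest of length at most 2∑φ with the following property. For every subgraph H there is a vertex set Q, with φ(Q) ≤ ℓ(H), such that any two vertices outside Q that are connected by H are connected by the forest.

**Spanner** ([9,10]). Given a tree T in a planar graph and a fixed η > 0, one can compute a subgraph of length $O_\eta(\ell(T))$ with the following property. For every subgraph H of the original graph, it contains a forest of length at most (1+η)ℓ(H) + ηℓ(T) that connects all pairs of vertices of T connected by H. The construction depends on T and not on these pairs.

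**Lemma 5.** *There is a constant $R=O_\varepsilon(1)$, and one can compute a set Y ⊃ W of size $O_\varepsilon(k)$, with the following property. For each $X^*$ in Proposition 1, some $X^\circ\preccurlyeq X^*$ satisfies $\beta(X^\circ)\le b$ and $\partial X^\circ\subset B(\partial S\cup Y,R)$.*

*Proof.* We proceed in five steps.

**1. A sparse level.** Put $D=X^*\triangle S$ and $U_r=B(\partial S,r)\cup B(W,2r^2)$. Since the harmonic series diverges, some integer r between 1/ε and a constant $O_\varepsilon(1)$ satisfies

$$|D\cap(U_{r+1}\setminus U_{r-1})|\le\nu:=\varepsilon^2k/r. \tag{3}$$

The algorithm performs Step 2 for every r in this range and takes the union of the results. Fix r satisfying (3), put $U=U_r$, and call the pixels outside U *far*.

**2. Construction of Y.** In a box containing B(U,k), give an edge pq the length

- 0, if both ends lie in $F_r$;
- (w(p)+w(q))/2, if both ends are far;
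- r/ε otherwise, in which case we call it a *toll edge*.

The components of U have spanning trees of total length $O_\varepsilon(k)$. Only O(1) of these components meet ∂S. The others, called *satellites*, have $O_\varepsilon(k)$ pixels in total.

If a component C of D∖U has a > 0 neighbours in U, join them by a tree through C with these neighbours as its leaves. Counting degrees bounds its length by w(C) + O(ar/ε). By (3), the numbers a sum to O(ν). So the union H₀ of these trees has length less than c₀k, for an absolute constant c₀.

Contract the components of U. Give each satellite K the potential |K|r/ε², the other components c₀k, and the far pixels 0. Apply clustering, then expand the components using their spanning trees. We obtain disjoint trees Tⱼ that cover U and have total length $O_\varepsilon(k)$.

Build a spanner for each Tⱼ, with a constant η ≤ ε so small that η∑ℓ(Tⱼ) ≤ εk. Let Y consist of W and the far endpoints of all spanner edges. Every edge at a far pixel has length at least 1/2, so $|Y|=O_\varepsilon(k)$. This construction does not use $X^*$.

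**3. Removing the long connections of $X^*$.** Apply the clustering guarantee to H₀. The components of U that belong to Q are satellites, and their union $U_Q$ has O(ν) pixels. Put $U'=U\setminus U_Q$.

Let E be the union of the components of $(D\setminus U)\cup U_Q$ that meet $\partial X^*$. Restore E in $X^*$ to obtain X₁. The neighbours of E in U′ are called *ports*. They form a set Π of size O(ν). The ports of any one component of E lie in a single Tⱼ.

We claim that X₁ is constant on each component of the complement of U′. Adjacent pixels there have the same colour in S. If they differed in X₁, one would lie in D∖E and the other outside D ∪ E. The first would then lie in $\partial X^*$, hence in E, a contradiction. By (3), it follows that ∂X₁ has O(ν) far pixels.

By (2), $\beta^{E\cup\Pi}(X_1)\le\beta^E(X^*)\le b$. A region of X₁ that avoids B(Π,1) is a class by itself modulo E ∪ Π, so ρ(X₁) = O(ν). By the claim, a path of one colour can enter and leave oppositely coloured pixels of E only through ports. This gives the following statement.

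(∗) *If N ⊃ Π, every component of N meets Π, and N connects the ports of each component of E, then $\beta^N(X_1)\le b$.*

**4. Replacing the connections.** The ports of each component of E are connected by its trees from H₀ and the spanning trees of its satellites. The total length is at most w(E∖U) + O(εk).

Group these networks according to Tⱼ and apply the spanner guarantee. After pruning, we get a forest F in the union of the spanners that contains Π and makes the same connections. Each of its trees contains a port, all its leaves are ports, and

$$\ell(F)\le w(E\setminus U)+O(\varepsilon k)=O(k). \tag{4}$$

Let P₀ consist of Π, the ends of the toll edges of F, and the far pixels of F in ∂X₁. By (4), |P₀| = O(εk/r). The pixels of F in U∖P₀ lie in $F_r$. Each far pixel of F outside P₀ has at least two edges of F to other far pixels, so these pixels have total weight at most ℓ(F).

**5. Drawing the forest.** In each component of the graph induced by the far pixels of F, connect the pixels of P₀ one at a time, each by a shortest path to the part already built. Discard the other far pixels, and let N be the set of remaining pixels of F. Then N satisfies (∗).

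Only the last new pixel of a path can touch the earlier part. Add these last pixels to P₀, obtaining P. The far part of N∖P now consists of O(|P|) mutually nonadjacent induced paths that avoid ∂X₁. Flip them to obtain X₂. Then

$$\beta^N(X_2)\le b,\qquad N\subset P\cup F_r\cup\partial X_2,\qquad |P|+\rho(X_2)=O(\varepsilon k/r).$$

Also $\|X_2\|\le\|X^*\|-w(E\setminus U)+\ell(F)$, and pixels of W were changed only in $U_Q$. Thus $X_2\preccurlyeq X^*$ by (4). Since r ≥ 1/ε, Lemma 4 gives $X^\circ\preccurlyeq X_2$ with $\beta(X^\circ)\le b$. Its boundary lies where required, because ∂X₁ ⊂ B(U,1) and N ⊂ U ∪ Y. □

### 4.3. Cells and Walls

The neighbourhood of ∂S can be much larger than k and can have large treewidth, as when S is a thin spiral. We therefore group its pixels.

Now fix an integer r ≥ max(R,1/ε). Redefine U as B(∂S,r) ∪ B(Y,8r²), together with all components of its complement that have fewer than r² pixels. The remaining components of the complement are called *fields*. The mask S is constant on a field and its neighbours.

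Put Z₀ = U ∩ B(Y,9r²). Each pixel of an absorbed component is within distance r of the outside of that component, so $U\setminus Z_0\subset F_{2r}$. For Z₀ ⊂ Z ⊂ U, the *cells* are the single pixels of Z and the components of (U∖Z)∩S and of (U∖Z)∖S.

**Lemma 6.** *One can choose Z so that there are $m=O_\varepsilon(k)$ cells, each adjacent to at most $d_0=O_\varepsilon(1)$ other cells.*

*Proof.* For a cell C outside Z, let h(C) count the edges from C to Z. Every contour of S has an edge meeting W ⊂ Z. Deleting all edges that meet Z breaks the contours into arcs.

Each side of an arc lies in one cell, and the triangle at the end of the arc has a vertex in Z. So C borders at most 2h(C) arcs and has at most 3h(C) neighbouring cells. Every such C touches Z or contains a pixel of ∂S, so h(C) ≥ 1. Hence m ≤ 7|Z|.

It remains to bound h. Take the pixels of C's colour within distance 2r + 1 of the other colour, together with the regions of the other colour, each contracted to a vertex. The components of this planar graph have radius O(r). A planar graph of radius a has treewidth at most 3a + 1 [19]. Consequently, for some τ = O(r), we can remove at most τ pixels from C so that each remaining component carries at most half of the h(C) edges.

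Starting with Z = Z₀, move such pixels into Z whenever h(C) > 24τ. Consider the potential ∑ max(h(C) − 12τ, 0), which is initially at most 6|Z₀|. A split lowers it by at least 12τ, and the new edges to Z raise it by at most 6τ. So there are at most |Z₀|/τ splits, and finally |Z| ≤ 2|Z₀|. □

Contracting all cells and fields gives a finite planar graph Γ. The next argument follows [13,14].

**Lemma 7.** *For t ≥ 2, one can choose at most m/t cells, called wall cells, such that contracting the components they induce gives a graph Γ′ of treewidth O(t).*

*Proof.* The level of a vertex is the least number of cells on a path to it from the unbounded field. Choose the residue class of levels modulo t that contains the fewest cells, and take these cells.

For a chosen level j ≥ 1, the vertices of smaller level and the cells of level j form a connected set. A component of its complement has only cells of level j as neighbours. These neighbours are connected, by (T2), so they become one vertex of Γ′.

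Splitting Γ′ at these cut vertices leaves planar pieces of radius O(t), since fields are never adjacent. Gluing pieces at single vertices does not increase the treewidth. □

### 4.4. Proof of Proposition 1

For an integer L ≥ 1, a *pattern* assigns 0, 1 or a star to each pixel, as follows.

- Each field is constantly 0 or 1, and the unbounded field is 0.
- Each wall component is constantly 0, 1 or starred.
- Each other cell is constantly 0, 1 or starred, or else is coloured as in S with at most L flips.

A pattern defines the set N of starred pixels and a mask X, in which the starred pixels have their colours in S. The mask $X^\circ$ of Lemma 5 has $|X^\circ\triangle S|\le c_1k$ for some c₁ = O(1). Put θ = ε/(rd₀). A pattern is *admissible* if

$$\beta^N(X)\le b,\qquad |X\triangle S|\le c_1k,\qquad\text{at most }\theta k/L\text{ cells are starred}.$$

**1. A good admissible pattern exists.** Call a cell *heavy* if it contains more than L pixels of $X^\circ\triangle S$. Summed over L, the numbers of heavy cells total at most c₁k. So for some L below a constant $L_1=O_\varepsilon(1)$, there are at most θk/(2L) heavy cells. Choose $t=O_\varepsilon(1)$ with m/t ≤ θk/(2L₁).

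Consider the components of the union of the heavy cells and the wall cells. Star those on which $X^\circ$ is not constant, and copy $X^\circ$ elsewhere. This is a pattern, since $\partial X^\circ\subset U$. Each starred component meets $\partial X^\circ$, so the pattern is admissible by (2).

Its mask arises from $X^\circ$ by restoring pixels. At most εk of them lie in W, because each pixel of W is a cell. Thus this mask is $\preccurlyeq X^*$.

**2. Every admissible pattern can be resolved cheaply.** Let P = N ∩ Z, so that |P| ≤ θk and $N\subset P\cup F_{2r}$. A region of X that avoids B(N,1) is a class by itself, so there are O(1) such regions.

Every other region meets a starred cell, a cell adjacent to one, or a flipped field. Indeed, an unflipped field has the colour of any adjacent starred cell. Each cell has O(L) monochromatic components, and at most c₁k/r² fields are flipped. Hence

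$$\rho(X)=O(d_0\theta k+k/r^2)=O(\varepsilon k/r).$$

Lemma 4, with radius 2r, gives X′ ≼ X with β(X′) ≤ b. We reach β = b with O(1) more pixels. Add the missing components as isolated pixels, and attach the missing holes as small rings beyond an extreme pixel.

**3. The patterns can be searched in polynomial time.** Round w and the gᵢ to multiples of ε, which causes errors O(εk). The *record* of a pattern consists of |X△S|, the number of starred cells, and the rounded values of ‖X‖ and gᵢ(X∩W). Records add over the vertices of Γ′ and take polynomially many values.

Each vertex of Γ′ has polynomially many states. In each state, its pixels form O(L) connected pieces of X ∪ N and of Xᶜ ∪ N. Run the usual connectivity dynamic program on a tree decomposition of width O(t). A table entry stores:

- the states of the vertices in the bag;
- the partitions of their foreground and background pieces into the classes formed so far;
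- the numbers of completed classes of each colour;
- the record so far.

The states of two adjacent vertices determine which of their pieces touch, so this information suffices. The tables have polynomial size.

For each L ≤ L₁ and each attainable record, keep one admissible pattern and resolve it by Step 2. The entry with the record of the pattern from Step 1 satisfies the required inequalities. □

## 5. Why Does the Method Work?

We prove the guarantees with a factor 1 + O(ε), for small ε. Rescaling ε gives the stated results. Every guess has polynomially many possible values. We try them all and return the best mask found.

### 5.1. The ℓ¹ Case

*Proof of Theorem 2.* Let $X^*$ be optimal, with cost $c^*$, and let M = {v > 1/2}. Then $|X^*\triangle M|\le2c^*$. If $c^*<1$, enumeration suffices. Otherwise guess $\lceil c^*\rceil$. Lemma 3 gives S with boundedly many regions and $|S\triangle M|=O(c^*)$.

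The set W = (S△M) ∪ {1/4 < v < 3/4} has $O(c^*)$ pixels. Put w = |2v − 1| outside W and g = 1 − 2v on W. Then

$$c(X)=\text{constant}+g(X\cap W)+\|X\|.$$

Proposition 1, with $k=O(c^*)$, gives a mask of cost at most $(1+O(\varepsilon))c^*$. □

### 5.2. The Jaccard Case

On nonempty masks, J is a positive semidefinite kernel [20]. So J(X,A) = ⟨ξ(X),ξ(A)⟩ for unit vectors ξ(·) in a Hilbert space. If A′₁,…,A′_q are independent copies of a random nonempty mask A, the mean of their vectors has variance at most 1/q. As in Maurey's sampling argument [21], this gives

$$\mathbb E\sup_X\Big|\mathbb E_AJ(X,A)-\frac1q\sum_{j=1}^qJ(X,A'_j)\Big|\le q^{-1/2}. \tag{5}$$

*Proof of Theorem 1.* Let $X^*$ be optimal and put $f=\Phi(X^*)$. As in [3], we treat small and large f separately.

**1. The case f < ε.** Guess a voter A with $d(X^*,A)\le f$. Then $|X^*\triangle A|\le2\varepsilon|A|$ and Φ(A) ≤ 2ε. Define

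$$\Psi(X)=\frac1n\sum_i\frac{|X\triangle A_i|}{|A\cup A_i|},\qquad \mu=\frac1n\sum_i\frac1{|A\cup A_i|}\ge\frac{1-\Phi(A)}{|A|}\ge\frac1{2|A|}.$$

Comparing denominators shows that

$$(1-\zeta)\Phi(X)\le\Psi(X)\le(1+\zeta)\Phi(X)\quad\text{if }|X\triangle A|\le\zeta|A|. \tag{6}$$

The function Ψ/μ is the ℓ¹ distance to a weighted average of the voters. Theorem 2 and (6) give X with β(X) = b and

$$\Psi(X)\le(1+\varepsilon)(1+2\varepsilon)f\le2\varepsilon.$$

By the triangle inequality, μ|X△A| ≤ Ψ(X) + Ψ(A) ≤ 4ε. So (6) applies to X with ζ = 8ε, and Φ(X) ≤ (1+O(ε))f.

**2. The case f ≥ ε.** An additive error O(α) suffices, where α = ε². Put $\sigma=|X^*|$. If σ > |Ω|/α, all the scores $J(X^*,A_i)$ are below α, and any mask with Betti numbers b will do.

Otherwise guess σ. Discard the voters that are empty or have more than σ/α pixels. Each contributes a score of at most α to $X^*$. If none remains, any mask with Betti numbers b will again do.

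By (5), some multiset of q = ⌈α⁻²⌉ remaining voters reproduces their mean score within α, simultaneously for all nonempty X. Guess this multiset and let W be its union.

Apply Proposition 1 with S = ∅, w = 1, k = ⌈qσ/α⌉ and accuracy α²/(2q). Take as the gᵢ the indicators of W and of the q chosen masks. Some listed X satisfies, for each chosen mask A,

$$|X\cap A|\ge|X^*\cap A|-\alpha\sigma,\qquad |X\cup A|\le|X^*\cup A|+3\alpha\sigma.$$

Since $|X^*\cup A|\ge\sigma$, we get $J(X,A)\ge J(X^*,A)-4\alpha$. Altogether, Φ(X) ≤ f + 7α. □

*Proof of Corollary 1.* By (5), 𝔼d(X,A) ≤ 𝔼Φ(X) + n^{−1/2}. For every fixed Y with β(Y) = b, Theorem 1 gives 𝔼Φ(X) ≤ (1+ε)𝔼Φ(Y) = (1+ε)𝔼d(Y,A). □

## 6. Why Do Simpler Rules Not Suffice?

Our rule examines the whole image and may overrule unanimous pixels. We now show why both features are needed.

### 6.1. Local Rules

A rule has *radius s* if its output at p depends only on p and on the inputs in B(p,s).

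**Proposition 2.** *Let n ≥ 2. Suppose that a rule of fixed radius s, on arbitrarily large images, sends empty inputs to the empty mask and discs to a disc. Then on some discs its value of Φ is at least n − 1 times the optimum.*

*Proof.* Take n discs that are very far apart. The output lies in ⋃B(Aᵢ,s) and meets some B(Aᵢ,s). Keep this Aᵢ, and replace all the other inputs by one common distant disc A′. The output near Aᵢ is unchanged. Being connected, it now misses A′, so its cost is at least (n−1)/n. But Φ(A′) = 1/n. □

### 6.2. Rules That Respect Unanimity

*Proof of Theorem 3.* We reduce from the satisfiability of a 3-CNF formula ψ.

**1. The formula.** Append e₁ ∨ … ∨ e₇ to every clause, where the eᵢ are new variables, and add seven *special* clauses (¬eᵢ). Call all the variables so far *original*. Remove crossings with Lichtenstein's gadget [22], and replace each variable by a cycle of copies linked by implications.

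The result has a connected planar incidence graph, and it is satisfiable exactly when ψ is. Each variable occurs twice with one sign and once with the other. Every assignment of the original variables has a canonical extension satisfying the auxiliary clauses, in which each variable is a fixed function of at most two original variables.

**2. The image.** The permanent foreground consists of mutually nonadjacent thin trees, called *nodes*. There are two kinds of optional *switch*.

- A single switch is one pixel adjacent to two or three nodes.
- A double switch [s,t | a,a′] is a copy of the pair of pixels (0,0), (1,0). The nodes s, t, a, a′ contain (1,1), (0,−1), (−1,0), (2,0), respectively, and the other four surrounding pixels are background. One pixel joins s,t,a and the other joins s,t,a′. Together they join all four nodes without creating a hole.

A switch is *active* if at least one of its pixels is on. The mask has the Betti numbers of the incidence graph of the nodes and the active switches.

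Make a node for each clause. Suppose that a literal occurs in C₁ and C₂, and its negation in C₃. Give its variable five nodes s₁, s₂, s₃, u, u′ and the switches

$$\sigma_1=[s_1,s_2\mid C_1,u],\qquad \sigma_2=[s_2,s_3\mid u,u'],\qquad \sigma_3=[s_2,s_3\mid u',C_2],$$

$$\sigma_4=\{s_1,s_3,C_3\},\qquad \sigma_5=\{s_1,s_3\}.$$

This gadget is planar. Draw the ring s₁, σ₁, s₂, σ₃, s₃, σ₄, with the clauses outside and everything else inside. Each angle between two outgoing clause edges contains one of the sᵢ.

Join the gadgets in a spanning tree by permanent wires between their nodes sᵢ. The wires can run along pairs of consecutive edges at clauses, so they cross nothing.

Finally, each special clause receives several parallel optional *bridges* to a node sᵢ beside its edge. A bridge is a path of Λ pixels, and it connects its ends only if all these pixels are on. Step 4 specifies the number of bridges. After a polynomial scaling, everything can be drawn on the pixel grid.

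**3. Selections give discs.** Take a canonical assignment that satisfies all the nonspecial clauses. A *selection* chooses a true literal in every satisfied clause, and a bridge at every false special clause. Turn on the chosen bridges, and in each gadget turn on:

- the C₁-pixel of σ₁, if the occurrence in C₁ is chosen;
- both pixels of σ₃ and the u-pixel of σ₁, if the occurrence in C₂ is chosen, and otherwise both pixels of σ₂;
- σ₄, if the occurrence in C₃ is chosen;
- σ₅, if none of the three occurrences is chosen.

Each gadget becomes a tree, and each clause is attached once. The mask is therefore a disc.

**4. The voters.** Consider every original assignment in which exactly one eᵢ and at most six variables of ψ are true. For every choice of true literals in at most three clauses, create one voter from a selection that extends this choice. Give each voter its own bridge at its false special clause. There are polynomially many voters. By repeating them with new bridges, we can make n larger than any given constant.

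**5. If ψ is satisfiable.** Take a selection with all the eᵢ false, and let X₀ be its disc. It uses no bridge. Each switch pixel is determined by the choices in three clauses, and the three chosen literals depend on at most six original variables.

Some eᵢ is not among these six. Keep the six values, make this eᵢ true, and make the other original variables false. Some voter has this assignment and the same three choices, so it agrees with X₀ at that pixel. Hence X₀ respects unanimity. If there are m₀ switch pixels, then

$$\sum_i|X_0\triangle A_i|\le n(\Lambda+m_0). \tag{7}$$

**6. If ψ is unsatisfiable.** Let X be a disc that respects unanimity, and suppose that it contains no complete bridge. In each gadget, σ₂ or σ₃ is active, since u′ is not isolated. They are not both active, since X has no hole.

If the gadget attaches C₁, then σ₁ is active. If it attaches C₂, then σ₂ is inactive, so σ₁ must be active to attach u. In either case σ₄ is inactive, since it would close a cycle. No gadget therefore serves both signs of its variable. But every clause is attached, so the formula is satisfiable, a contradiction.

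Thus X contains a complete bridge. Each pixel of this bridge disagrees with n − 1 voters, and each pixel of the other n − 1 bridges disagrees with at least one. So

$$\sum_i|X\triangle A_i|\ge2(n-1)\Lambda. \tag{8}$$

Enlarge one outer node by a solid block, so that all the Jaccard denominators agree within a factor arbitrarily close to 1. For fixed δ, polynomial size suffices. With n and Λ/m₀ large, (7) and (8) give a ratio above 2 − δ. A (2−δ)-approximation then contains a complete bridge exactly when ψ is unsatisfiable. □

## 7. Conclusions and Future Work

For planar masks with fixed Betti numbers, a vote can guarantee these numbers and come within a factor 1 + ε of the best consensus in polynomial time. By (1) and Theorem 3, the factor 2 of winner-takes-all voting is the best possible constant for efficient rules on discs that respect unanimity, unless P = NP. To do better, a rule must sometimes change a pixel on which every voter agrees.

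The exponent of our running time grows very quickly as ε decreases, so the algorithm is not yet practical. Other open directions are Betti numbers given as part of the input, a prescribed nesting of the regions, the (8,4) adjacency convention, and three-dimensional images.
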